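# Problem-Parameter-Agnostic MAML under Heavy Tails: Minimax Rates with Two Unknown Tail Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic meta-learning (MAML) trains an initialization that performs well after a gradient step of size $\alpha$. The recent TFMAML method reaches gradient norm $O(T^{-1/4})$ without knowing any problem constant, but it needs finite variances and lets $\alpha$ vanish with $T$. We remove both restrictions. Gradient noise and Hessian noise may have only moments of orders $p,r\in(1,2]$, respectively, and $\alpha$ is arbitrary. Let $q$ and $s$ be the conjugate exponents of $p$ and $r$. When $s<2q$, which always holds if $r>4/3$, we show that the minimax rate for a fixed set of problem constants and a fixed number of tasks is $T^{-1/\max\{s+2,\;2+q/r,\;q\}}$ up to logarithms. One Hessian-free algorithm attains it without knowing $p$, $r$ or any problem constant. If also $q<r+s$, this algorithm is asymptotically minimax up to a universal constant, jointly in all problem parameters. In particular, with finite-variance Hessians the rate $T^{-1/4}$ survives for every $p>4/3$ and is impossible for $p<4/3$.

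## 1 Introduction

### 1.1 Background

Meta-learning uses a family of tasks to prepare a model for quick adaptation. MAML (Finn et al., 2017) does so by minimizing the loss that remains after one gradient step. Its gradient contains a Hessian and a nested expectation. Plug-in estimates are therefore biased, and classical stepsizes depend on constants that are rarely known (Fallah et al., 2020).

The paper *Problem-Parameter-Agnostic MAML*, cited below as [PPA], applies normalized momentum to this problem and proves a tuning-free $O(T^{-1/4})$ bound. Three questions remain.

1. Its inner stepsize is $\alpha\asymp T^{-1/4}$. The MAML gradient is then within $O(T^{-1/4})$ of the ordinary multi-task gradient, so the guarantee cannot distinguish the two objectives. What is possible for a prescribed $\alpha$?
2. It assumes finite variance for both gradients and Hessians. Which moments actually determine the rate?
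3. How does a tuning-free method compare with the best algorithm that knows all the constants?

### 1.2 Main Contributions

Write $q=p/(p-1)$ and $s=r/(r-1)$. Then $q,s\ge2$ and $rs=r+s$.

1. **A tuning-free upper bound (Theorem 1).** Our algorithm takes only $\theta_0$, $\alpha$ and the budget $T$, and evaluates only sample gradients. Its guarantee holds for all $p,r\in(1,2]$ and $\alpha\ge0$. Under the assumptions and inner stepsize of [PPA], it improves $O(T^{-1/4})$ to $\tilde O(T^{-1/3})$.

2. **Matching lower bounds (Theorem 2).** They apply to every randomized algorithm, even one that knows the constants, observes full Hessians and reuses samples. For fixed $\alpha>0$ we obtain the following rates, with the constants defined in Section 2.

| Regime | Minimax gradient norm | Tight up to |
|---|---|---|
| $s/2<q<r+s$ | $\big(\Delta\rho\,\tilde\sigma_H^s(\alpha G)^{s+1}/T\big)^{1/(s+2)}$ | a universal constant, as $T\to\infty$ |
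| $r+s\le q\le2s$ | $T^{-1/(2+q/r)}$ | logarithms and problem constants |
| $q\ge2s$ | $T^{-1/q}$ | logarithms and problem constants |

The last two exponents are those of ordinary stochastic optimization (Fradin et al., 2026; Jiang, 2026). In the first regime, adaptation makes the problem polynomially harder, and the gradient noise disappears from the leading term.

## 2 Problem Setup

### 2.1 Model-Agnostic Meta-Learning

There are $I$ tasks with losses $f_i(w)=\mathbb E_\xi f_i(w;\xi)$ on $\mathbb R^d$. Let $\mathbb E_i$ denote the uniform average over tasks, and let $H_i=\nabla^2f_i$. The objective and its gradient are

$$F(\theta)=\mathbb E_i f_i(\theta-\alpha\nabla f_i(\theta)),\qquad \nabla F(\theta)=\mathbb E_i(\mathrm{Id}-\alpha H_i(\theta))\nabla f_i(\theta-\alpha\nabla f_i(\theta)).$$

One *call* selects a task, a point $w$, and a fresh or previously used sample $\xi$ of that task. It returns $\nabla f_i(w;\xi)$. The budget is $T\ge2$ calls.

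Matrix and tensor norms are operator norms, and $\|X\|_r=(\mathbb E\|X\|^r)^{1/r}$ for random $X$. The letters $c,C$ denote positive universal constants.

### 2.2 Basic Assumptions

All constants below are positive.

**Assumption 1 (Gap).** $F(\theta_0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** For every task, $\|\nabla f_i\|\le G$, $\|H_i\|\le l$, and $H_i$ is $\rho$-Lipschitz.

**Assumption 3 (Moments).** The sample losses are $C^2$, with unbiased gradients and Hessians. For some $p,r\in(1,2]$ and all $i,w$,

$$\|\nabla f_i(w;\xi)-\nabla f_i(w)\|_p\le\tilde\sigma_G,\qquad \|\nabla^2f_i(w;\xi)-H_i(w)\|_r\le\tilde\sigma_H.$$

The setting of [PPA] is $p=r=2$; its task-variance assumption follows from Assumption 2. Integrating along a segment gives

$$\big\|\nabla f_i(w';\xi)-\nabla f_i(w;\xi)-\nabla f_i(w')+\nabla f_i(w)\big\|_r\le\tilde\sigma_H\|w'-w\|.\tag{1}$$

Throughout, we set

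$$B=\alpha\rho G,\quad S=\alpha\tilde\sigma_HG,\quad k=\lceil\log_2T\rceil,\quad \Lambda=\max\{2,\alpha,l,\rho,\tilde\sigma_G,\Delta^{\pm1},G^{\pm1},\tilde\sigma_H^{\pm1}\}.$$

## 3 Proposed Algorithms

### 3.1 Main Challenges

- **The nested bias persists at fixed $\alpha$.** Averaging over iterations does not remove it. We use randomized multilevel estimation (Rhee and Glynn, 2015; Hu et al., 2021).
- **Sample Hessians need not be Lipschitz.** Recursive variance reduction (Fang et al., 2018) therefore does not apply to the whole meta-gradient. We freeze the Hessian factor at an anchor and estimate the remainder separately.
- **Gradients may have heavier tails than Hessians.** In that case we store one gradient estimate per task and move it using (1).
- **Splitting the budget over a grid costs logarithms.** We try configurations along one shared trajectory and discard those that do not deliver enough descent.

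### 3.2 Algorithm Development

**Sample gradients.** Fix an anchor $a\in\mathbb R^d$. One sample $\xi$ defines a function of $w$ in either of two modes:

$$\text{direct: }\ \nabla f_i(w;\xi),\qquad\qquad \text{tracked: }\ \nabla f_i(w;\xi)-\nabla f_i(a;\xi)+\bar\gamma_i.$$

Here $\gamma_i$ is a stored estimate of $\nabla f_i(a)$, and $\bar\gamma_i$ is its projection onto the centered ball of radius $\hat G$. In both modes the mean is $\nabla f_i(w)+e_i$. In direct mode $e_i=0$, and in tracked mode $e_i=\bar\gamma_i-\nabla f_i(a)$.

**Estimators.** For a given task, let $g,g'$ be independent averages of $n$ such sample gradients, and set $V_n(\theta)=g'(\theta-\alpha g(\theta))$. Draw $J\ge1$ with $\Pr(J=j)=2^{-j}$, and put

$$\tilde V=V_1+2^J\,(V_{2^J}-V_{2^{J-1}})\,\mathbf 1\{J\le k\}.$$

As in Fallah et al. (2020), we replace Hessian-vector products by finite differences. With $h=2^{-k}$ and a fresh sample, let

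$$P(w,u)=\frac{\|u\|}{h}\Big[\nabla f_i\big(w+hu/\|u\|;\xi\big)-\nabla f_i(w;\xi)\Big],\qquad P(w,0)=0.$$

Each of the following estimators first draws a uniformly random task.

- $U=u-\alpha P(a,u)$, where $u=\tilde V(a)$.
- $Y(\theta,\theta')=u-\alpha P(a,u)$, where $u=\tilde V(\theta')-\tilde V(\theta)$. Both evaluations use the same $J$ and the same samples.
- $Z(\theta)$ is the mean of $km_3$ conditionally independent copies of $\alpha[P(a,\bar V)-P(\theta,\bar V)]$. The common vector $\bar V$ is the mean of $m_3$ independent copies of $\tilde V(\theta)$.

A *configuration* consists of a mode, powers of two $\beta,\hat G\in[2^{-k},2^k]$, and powers of two $n,n_1,n_2,n_3,m_1,\dots,m_4\in[1,2^k]$. Its *length* is $D=n\beta$. Let $\mathcal C$ be the set of configurations, and set

$$M=2k|\mathcal C|=O(k^{11}),\qquad \tau=\lfloor T/(3M)\rfloor.$$

**Algorithm 1 (One run from $x$).** Set $x_0=x$. For $t=0,\dots,n-1$:

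1. If $n_1\mid t$:
   - Set $a=x_t$.
   - In tracked mode, update every $\gamma_i$. If $n_1n_3\mid t$, set it to the mean of $n_3m_4$ fresh values of $\nabla f_i(a;\xi)$. Otherwise add the mean of $m_4$ fresh values of $\nabla f_i(a;\xi)-\nabla f_i(x_{t-n_1};\xi)$.
   - Let $\hat\Gamma$ be the mean of $n_1m_1$ copies of $U$, and set $\hat W=0$.
2. Otherwise, add to $\hat\Gamma$ the mean of $m_1$ copies of $Y(x_{t-1},x_t)$. If also $n_2\mid t$, reset $\hat W$ to the mean of $m_2$ copies of $Z(x_t)$.
3. Set $g_t=\hat\Gamma+\hat W$ and $x_{t+1}=x_t-\beta g_t/\|g_t\|$, with $0/0=0$.

Return $y=x_n$ and a uniformly chosen iterate $u$ among $x_0,\dots,x_{n-1}$. If the run would exceed $\tau$ calls, stop and return $y=u=x$.

**Audits.** Let $A(x,y)$ be the mean of $m_0=\lfloor\tau/(600k^2)\rfloor$ direct-mode copies of $U$, anchored at independent uniform points of the segment $[x,y]$. If this would exceed $\tau/(5k)$ calls, stop and return $0$.

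**Algorithm 2 (Tuning-free MAML).** If $m_0=0$, output $\theta_0$. Otherwise list $\mathcal C$ by nonincreasing length. Start with the first configuration, a credit of $k$, $x=\theta_0$ and $b=\infty$. Repeat for $M$ rounds, or until the list is exhausted:

1. Obtain $(y,u)$ from Algorithm 1 started at $x$.
2. Let $\hat N$ be the median of $5k$ independent copies of $\|A(u,u)\|$. Let $\hat E$ be the median of $5k$ independent copies of $\langle A(x,y),y-x\rangle$.
3. If $\hat N<b$, set $b=\hat N$ and $\hat\theta=u$.
4. If $\hat E\le-bD/20$, *accept*: set $x=y$ and add one credit. Otherwise remove one credit.
5. If the credit is zero, move to the next configuration with credit $k$.

Output $\hat\theta$. At most $3M\tau\le T$ calls are made.

## 4 Theoretical Results and Comparisons with Prior Works

### 4.1 Inherent Stochasticity in MAML

Let $K=(\Lambda k)^{c_0}$. The universal constant $c_0$ is large enough that $K$ dominates each of the finitely many fixed polynomials in $\Lambda$ and $k$ that occur below. The algorithm does not use $K$.

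Call the mode *admissible* if it is direct with $p\ge r$, or tracked with $G\le\hat G\le2G$. In both cases $\|e_i\|\le3G$. Conditionally on $a$ and the $\gamma_i$, define

$$\phi_i(\theta)=\theta-\alpha(\nabla f_i(\theta)+e_i),\qquad v_i(\theta)=\nabla f_i(\phi_i(\theta))+e_i,$$

$$\Gamma(\theta)=\mathbb E_i(\mathrm{Id}-\alpha H_i(a))v_i(\theta),\qquad W(\theta)=\alpha\,\mathbb E_i(H_i(a)-H_i(\theta))v_i(\theta).$$

**Lemma 1 (Splitting the meta-gradient).** The map $\nabla F$ is $K$-Lipschitz and bounded by $K$. In an admissible mode,

$$\|\Gamma+W-\nabla F\|\le(1+\alpha l)^2\,\mathbb E_i\|e_i\|.$$

Moreover, $W(a)=0$, and $W$ is $5B$-Lipschitz on the ball of radius $1/K$ about $a$.

**Lemma 2 (Bias and moments).** In an admissible mode, let $\theta,\theta'$ be within distance $1$ of $a$. Then

$$\begin{aligned}
\|\mathbb EU-\Gamma(a)\|&\le KT^{-1/s},&\|U\|_r&\le K,\\
\|\mathbb EY(\theta,\theta')-\Gamma(\theta')+\Gamma(\theta)\|&\le KT^{-1/s}\|\theta'-\theta\|,&\|Y(\theta,\theta')\|_r&\le K\|\theta'-\theta\|.
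\end{aligned}$$

Also $\|\mathbb EZ(\theta)-W(\theta)\|\le KT^{-1/s}$, and

$$\|Z(\theta)\|_r\le\alpha\big(\rho\|\theta-a\|+4\tilde\sigma_H(km_3)^{-1/s}\big)\big(4G+Km_3^{-1/s}\big).$$

Thus $\Gamma$ can be tracked by variance reduction. The leading cost comes from $W$, whose smoothness is of order $B$ and whose noise is of order $S$.

### 4.2 Theoretical Results

Put $\nu=\max\{q,\,2+q/r\}$.

**Theorem 1 (Tuning-free upper bound).** Under Assumptions 1–3, for every $\alpha\ge0$ and $T\ge2$, Algorithm 2 satisfies

$$\mathbb E\|\nabla F(\hat\theta)\|\le C\Big(\frac{\Delta BS^s}{T}\Big)^{\frac1{s+2}}+(\Lambda\log_2T)^C\Big[T^{-\frac1{s+1}}+\mathbf 1\{p<r\}\Big(\frac IT\Big)^{\frac1\nu}\Big].$$

The constant $C$ does not depend on $p$ or $r$. The bound never depends on $d$, and it does not depend on $I$ when $p\ge r$.

**Theorem 2 (Lower bounds).** Fix $\alpha>0$, an even $I$, the orders $p,r$, and all constants in Assumptions 1–3. Let $T$ be sufficiently large. Consider any randomized algorithm making $T$ calls, each of which may also return the sample value and sample Hessian.

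(a) If $s<2q$, some instance forces $\mathbb E\|\nabla F(\hat\theta)\|\ge c\,(\Delta BS^s/T)^{1/(s+2)}$, with $c$ universal.

(b) If $p<r$, some instance forces $\mathbb E\|\nabla F(\hat\theta)\|\ge c'\,T^{-1/\nu}$, where $c'>0$ depends on the fixed parameters.

The dimension of these instances may grow with $T$.

**Remark 1 (The three regimes).** If $q<r+s$, then $\nu<s+2$, so the bracket in Theorem 1 is of lower order. If $q\ge r+s$, then $p<r$ and $\nu\ge s+2$. Finally, $q\ge2+q/r$ exactly when $q\ge2s$. Together with the two theorems, these facts prove the table in Section 1.2. For $r=2$ both thresholds equal $q=4$, that is, $p=4/3$.

### 4.3 Comparisons with Prior Work

**Remark 2 (TFMAML and TFFOMAML).** For $p=r=2$, Theorem 1 reads

$$\mathbb E\|\nabla F(\hat\theta)\|\le C\big(\Delta\rho\,\tilde\sigma_H^2\alpha^3G^3/T\big)^{1/4}+\tilde O(T^{-1/3}).$$

With fixed batch sizes, iterations in [PPA] are proportional to calls. At its choice $\alpha\asymp T^{-1/4}$, our first term is $O(T^{-7/16})$, so the total is $\tilde O(T^{-1/3})$. Since we evaluate no Hessians, this improves the rates of both its Theorems 1 and 2. Our guarantee is for a selected iterate, whereas theirs is for a uniformly random one.

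**Remark 3 (Fixed inner stepsize).** Under finite variance, plug-in methods use $O(\epsilon^{-6})$ samples (Fallah et al., 2020; Hu et al., 2020). Tuned multilevel methods reach $\tilde O(\epsilon^{-4})$ (Hu et al., 2021). Faster variance-reduced rates (Hu et al., 2024) assume smoothness of the sampled gradient estimators, which Assumption 3 does not provide for MAML. Theorem 2(a) shows that some such extra assumption is necessary.

**Remark 4 (Unknown tails).** The closest adaptive result is Jiang (2026). It attains complexity $O(\epsilon^{-\nu})$ for single-level problems with two unknown moment orders. It requires unbiased gradients of the objective, which are unavailable for $F$. Our results show where this exponent carries over to MAML and where it must be replaced by $s+2$.

## 5 Conclusions

We determined the minimax rate of one-step MAML under two tail indices whenever $s<2q$, and attained it without tuning. The following limits remain.

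- For $s\ge2q$, Theorem 1 holds but we do not claim that it is optimal.
- For $p<r$, the best dependence on $I$ is open.
- The algorithm occasionally draws many samples from one task, so it does not operate under a fixed few-shot cap during meta-training.
- The remainder carries a large power of $\Lambda\log T$. The sharp constant is an asymptotic statement, and we make no experimental claims.

## A Related Works

**Normalization and variance reduction.** Our descent argument follows Cutkosky and Mehta (2020). Its use under heavy tails is due to Hübler et al. (2025) and Liu and Zhou (2025). Arjevani et al. (2020) used bounds on Hessian noise for variance reduction. Per-task memory in MAML appears in Wang et al. (2023).

**Problem-parameter-free algorithms.** Grid search followed by validation matches tuned nonconvex rates up to logarithms (Attia and Koren, 2024; Khaled and Jin, 2024; Zhao et al., 2026). Algorithm 2 combines such a grid with noisy sufficient-decrease tests in the spirit of Paquette and Scheinberg (2020).

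**Lower bounds.** We use zero-chains and soft projection from Carmon et al. (2020), Bernoulli hiding from Arjevani et al. (2023), and randomly placed coordinates as in Jiang (2026). For MAML, the hard function must also arise as a derivative of a loss with Lipschitz Hessian, with dimension-free constants. The tree construction in Section B.4 is designed for this purpose.

## B Theoretical Analysis

### B.1 Intermediate Results

For real martingale differences and $1\le r\le2$, von Bahr and Esseen (1965) give $\mathbb E|\sum X_j|^r\le2\sum\mathbb E|X_j|^r$. The same holds for Euclidean vectors: take inner products with an independent standard Gaussian vector and average. Hence

$$\Big\|\sum_{j=1}^NX_j\Big\|_r\le2N^{1/r}\max_j\|X_j\|_r.\tag{2}$$

In particular, the mean of $N$ independent copies of $X$ is within $4\|X\|_rN^{-1/s}$ of $\mathbb EX$ in $L^r$.

**Proof of Lemma 1.** The formula for $\nabla F$ gives the bound $(1+\alpha l)G$ and the Lipschitz constant $l(1+\alpha l)^2+B$.

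Next, $\Gamma+W=\mathbb E_i(\mathrm{Id}-\alpha H_i)v_i$. Replacing $e_i$ by $0$ changes $v_i$ by at most $(1+\alpha l)\|e_i\|$, which proves the displayed inequality.

Finally, $\|v_i\|\le4G$ and $v_i$ is $l(1+\alpha l)$-Lipschitz. On the stated ball, $W$ therefore has Lipschitz constant at most $\alpha\rho(4G+l(1+\alpha l)/K)\le5B$. ∎

**Proof of Lemma 2.** Fix a task and omit its index. Let $K_0$ denote a fixed polynomial in $\Lambda$, which may change from line to line. By admissibility and (1), a sample gradient at $w$ has noise at most $\tilde\sigma_G+\tilde\sigma_H\|w-a\|$ in $L^r$.

*Plug-in estimates.* Let $\hat\phi=\theta-\alpha g(\theta)$. By (2), $\|\hat\phi-\phi(\theta)\|_r\le K_0n^{-1/s}$, and so $\|\hat\phi-a\|_r\le K_0$. Conditioning on $\hat\phi$ gives

$$\|V_n(\theta)-v(\theta)\|_r\le2(\tilde\sigma_G+\tilde\sigma_H\|\hat\phi-a\|_r)n^{-1/s}+l\|\hat\phi-\phi(\theta)\|_r\le K_0n^{-1/s}.$$

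For a unit vector $u$, put $u'=u-\alpha H(\theta)u$ and $\hat u=u-\alpha\nabla g(\theta)u$. Then $\|\hat u-u'\|_r\le2\alpha\tilde\sigma_Hn^{-1/s}$. The derivative of $V_n-v$ in direction $u$ is

$$[\nabla g'(\hat\phi)-H(\hat\phi)]\hat u+H(\hat\phi)(\hat u-u')+[H(\hat\phi)-H(\phi(\theta))]u'.$$

Each term has $L^r$ norm at most $K_0n^{-1/s}$. For the first, condition on $g$ and use (2). For the other two, use Assumption 2. Integrating, $V_n(\theta')-V_n(\theta)$ estimates $v(\theta')-v(\theta)$ with $L^r$ error at most $K_0n^{-1/s}\|\theta'-\theta\|$.

*Debiasing.* Suppose $\|X_n-x\|_r\le\eta n^{-1/s}$ for all $n$, and form $\tilde X$ as $\tilde V$ was formed. Its mean telescopes to $\mathbb EX_{2^k}$, so its bias is at most $\eta2^{-k/s}$. Since $r/s=r-1$,

$$\|\tilde X-x\|_r\le\eta+\Big(\sum_{j=1}^k2^{j(r-1)}(3\eta)^r2^{-jr/s}\Big)^{1/r}\le4k\eta.$$

This applies to $\tilde V(\theta)$ with $\eta=K_0$, and to $\tilde V(\theta')-\tilde V(\theta)$ with $\eta=K_0\|\theta'-\theta\|$. Since $m_3\le2^k$, it also gives $\|\bar V\|_r\le4G+Km_3^{-1/s}$, by (2).

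*Products.* For fixed $u$, we have $\mathbb EP(w,u)=\int_0^1H(w+thu/\|u\|)u\,dt$. This mean is within $\rho h\|u\|$ of $H(w)u$, has norm at most $l\|u\|$, and is $\rho\|u\|$-Lipschitz in $w$. By (1), $\|P-\mathbb EP\|_r\le\tilde\sigma_H\|u\|$.

Condition on the vector passed to $P$, and use $h\le T^{-1/s}$. This gives all three bias bounds and the moment bounds for $U$ and $Y$. Given $\bar V$, the mean of $Z$ has norm at most $\alpha\rho\|\theta-a\|\|\bar V\|$. By (2), its centered part has $L^r$ norm at most $4\alpha\tilde\sigma_H(km_3)^{-1/s}\|\bar V\|$. Averaging over tasks completes the proof. ∎

*Costs.* One evaluation of $V_n$ takes at most $4n$ calls, so one of $\tilde V$ takes at most $4+6k\le10k$ in expectation. The expected costs of $U$, $Y$ and $Z$ are at most $12k$, $22k$ and $14km_3$.

### B.2 Normalized Update Rules

Define

$$\delta=(\Delta BS^s/T)^{1/(s+2)}+K^5\big[T^{-1/(s+1)}+\mathbf 1\{p<r\}(I/T)^{1/\nu}\big].$$

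It suffices to prove $\mathbb E\|\nabla F(\hat\theta)\|\le C\delta$. Since $\|\nabla F\|\le K$, we may assume $\omega:=K/\delta\ge1$. Then

$$T\ge K^{4(s+1)}\omega^{s+1},\qquad\text{and}\qquad T\ge K^{12}I\omega^\nu\ \text{ if }p<r.\tag{3}$$

The second inequality uses $\nu\ge3$.

**Lemma 3 (A good configuration).** There is a configuration $c_*$ of length $D_*\ge10^{-4}\Delta/(M\delta)$ with the following property. From any $x$, with probability at least $0.8$, Algorithm 1 finishes within $\tau$ calls and

$$F(y)-F(x)\le-D_*(\bar g-2350\,\delta),\qquad\text{where }\ \bar g=\frac1n\sum_{t<n}\|\nabla F(x_t)\|.$$

**Proof.** Let $[x]$ be the smallest number $2^j\ge x$ with $j\in\mathbb Z$. Set

$$R=[K^{-5}],\quad \beta=[\delta K^{-6}],\quad D_*=[10^{-4}\Delta/(M\delta)],\quad n=D_*/\beta,\quad n_1=R/\beta.$$

Then $\beta\le R\le D_*\le\omega/M$ and $n_1\le2\omega$. Choose

$$n_1m_1=[2\omega^s],\qquad m_3=[K^{2s}],\qquad m_2=\big[\max\{1,(S/\delta)^s/(km_3)\}\big].$$

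Let $n_2$ be the largest power of two in $[1,n_1]$ with $Bn_2\beta\le\delta$.

If $p\ge r$, use direct mode and set the unused parameters to $1$. Otherwise use tracked mode with $\hat G=[G]$. In that case let $n_3$ be the largest power of two not exceeding $\omega^{q/s-1}$, and set $n_3m_4=[\omega^q]$. Thus $m_4\le4\omega^{1+q/r}$.

By (3), all parameters lie in their allowed ranges. We analyze the run without its cap.

*Cost.* The copies of $U$ and $Y$ have expected cost at most

$$34k\,(D_*/R)\,n_1m_1\le K^6\omega^{s+1}/M.$$

If $n_2=n_1$, no copy of $Z$ is drawn. Otherwise $n/n_2\le2BD_*/\delta$, and the expected cost of the copies of $Z$ is at most

$$14\big(2(S/\delta)^s+km_3\big)\frac{2BD_*}{\delta}\le0.0112\,\frac TM+\frac{K^{2s+1}\omega^2}{M}.$$

In tracked mode, updating the $\gamma_i$ costs at most

$$I\big(3(D_*/R)m_4+n_3m_4\big)\le K^6I\omega^\nu/M.$$

By (3), the total is at most $(0.0112+3K^{-6})T/M\le\tau/10$. The cap is therefore exceeded with probability at most $0.1$.

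*Error in $\hat\Gamma$.* Iterates stay within $R\le K^{-4}$ of their anchor. By Lemma 2 and (2), the initial batch contributes noise at most $4K(n_1m_1)^{-1/s}\le4\delta$. The centered increments form a martingale with at most $n_1m_1$ terms, each of $L^r$ norm at most $2K\beta/m_1$. They contribute at most $4KR(n_1m_1)^{-1/s}\le4\delta$. The accumulated bias is at most $(1+R)KT^{-1/s}\le2\delta$.

*Error in $\hat W$.* Our choices ensure $Km_3^{-1/s}\le G$ and $\rho R\le\tilde\sigma_H(km_3)^{-1/s}$. Hence $\|Z\|_r\le25S(km_3)^{-1/s}$. At a reset, the noise is at most $100S(km_2m_3)^{-1/s}\le100\delta$, and the bias is at most $\delta$. Between resets, $W$ changes by at most $5Bn_2\beta\le5\delta$.

*Error in the stored gradients.* In tracked mode, projection does not increase the distance to $\nabla f_i(a)$. Apply (2) with exponent $p$ to the last refresh, and with exponent $r$ to the later increments, using (1). This gives

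$$\mathbb E\|e_i\|\le2\tilde\sigma_G(n_3m_4)^{-1/q}+2\tilde\sigma_HRn_3(n_3m_4)^{-1/s}\le2(\tilde\sigma_G+\tilde\sigma_H)/\omega.$$

By Lemma 1, this contributes at most $\delta$. Altogether, $\mathbb E\|g_t-\nabla F(x_t)\|\le117\delta$.

*Descent.* Smoothness gives, also when $g_t=0$,

$$F(x_{t+1})-F(x_t)\le-\beta\|\nabla F(x_t)\|+\beta\big(2\|g_t-\nabla F(x_t)\|+K\beta/2\big).$$

The time average of the last parenthesis has mean at most $235\delta$. By Markov's inequality, it exceeds $2350\delta$ with probability at most $0.1$. Summing over $t$ proves the lemma. ∎

### B.3 Convergence of the Tuning-Free Algorithm

**Proof of Theorem 1.**

*The audits are accurate.* Assumption 3 remains true when both orders are replaced by $\min\{p,r\}$, and direct mode is then admissible. Let $q_0=\max\{q,s\}$. By (3), $m_0\ge T/K$. Lemma 2 and (2) show that the uncapped $A(x,y)$ estimates $\int_0^1\nabla F(x+t(y-x))\,dt$ with expected error at most $5K^2T^{-1/q_0}\le\delta/10$. Its expected cost is at most a tenth of its cap.

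The capped estimate is therefore $\delta$-accurate with probability at least $0.8$. By Hoeffding's inequality, a median of $5k$ copies fails with probability at most $e^{-0.9k}\le2^{-k}$. Put $\epsilon=10^5\delta$. Outside an event of probability $2M2^{-k}$, every round satisfies

$$\big|\hat N-\|\nabla F(u)\|\big|\le\epsilon,\qquad |\hat E-F(y)+F(x)|\le\epsilon D.\tag{4}$$

*Good rounds keep pace with bad ones.* Call a round played with $c_*$ *good* if the conclusion of Lemma 3 holds and $\|\nabla F(u)\|\le10\bar g$. Call the other rounds of $c_*$ *bad*. Given the past, a round of $c_*$ is good with probability at least $0.8\cdot0.9>2/3$. Thus $2^{\#\text{bad}-\#\text{good}}$ is a nonnegative supermartingale. With probability at least $1-2^{-k}$, its exponent never reaches $k$.

*Counting rounds.* Assume this event and (4). Suppose, for contradiction, that the final value of $b$ exceeds $42\epsilon$. Then $b>42\epsilon$ throughout. In a good round $b\le10\bar g+\epsilon$, so

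$$\hat E\le-D_*(\bar g-2\epsilon)\le-D_*(b/10-2.1\epsilon)\le-bD_*/20.$$

Every good round is therefore accepted, and $c_*$ is never discarded. Consequently all $M$ rounds are played, each with $D\ge D_*$.

Each accepted round lowers $F$ by at least $D(b/20-\epsilon)\ge D_*\epsilon$. There are thus at most $\Delta/(D_*\epsilon)\le M/10$ acceptances. By the credit rule, rejections exceed acceptances by at most $k|\mathcal C|=M/2$. The total is at most $0.7M$ rounds, a contradiction.

Hence $b\le42\epsilon$, and $\|\nabla F(\hat\theta)\|\le43\epsilon$ by (4). The exceptional events add at most $K(2M+1)/T\le\delta$ to the expectation. ∎

### B.4 A Multiscale Hard Function

From here on, the algorithm's symbols are free for reuse, and $\theta_0=0$ by translation.

Fix smooth nondecreasing functions $\chi,\psi,\vartheta:\mathbb R\to[0,1]$ such that:

- $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$;
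- $\psi=0$ on $(-\infty,\frac12]$, $\psi=1$ on $[5,\infty)$, and $\psi'>0$ on $[1,4]$;
- $\vartheta'=0$ outside $[-3,2]$, and $\vartheta'>0$ on $[-2,1]$.

Take a complete binary tree of height $H\ge1$, with leaves at height $0$ and one coordinate $z_v$ per node. Define

$$a_m=2^{4m/5},\qquad b_m=2^{3m/16}a_m,\qquad Y_m=2w_{m-1}+a_m,\qquad w_m=Y_m+b_m+a_m,$$

with $w_{-1}=0$. Since $b_m=2^{79m/80}$, we have $w_m\le C2^m$.

For a node $v$ of height $m$, let $N_v$ be the $\ell_{16/5}$ norm of the numbers $(-z_u-\frac12)_+$, where $u$ ranges over the subtree rooted at $v$. Put

$$t_v=z_v/a_m,\qquad e_v=\chi(t_v-3),\qquad \eta_v=1-\chi(N_v/a_m-1),\qquad o_v=\eta_v(1-\chi(t_v-1)).$$

If $v$ has left child $v_0$ and right child $v_1$, set

$$X_v=P_{v_0}+e_{v_0}P_{v_1}+e_{v_0}e_{v_1}a_m\vartheta(t_v).$$

For a leaf, set $X_v=\vartheta(t_v)$. In both cases, let

$$P_v=\eta_v\big[(1-\chi(t_v-1))X_v+\chi(t_v-1)Y_m\big]+b_m\big(1-\psi(N_v/a_m)\big)+a_m\psi(t_v).\tag{5}$$

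Informally, one completes the left subtree and then the right one, after which the coarser coordinate $z_v$ takes over their value.

Let $\tilde\psi(t)=\int_0^t\chi(u-1)\,du$, and define

$$P=P_{\rm root}-b_H\tilde\psi(N_{\rm root}/a_H)+\sum_{m=0}^H2^m.$$

**Lemma 4 (Geometry).**

(i) If $z_{\rm root}\le\frac12$, then $\|\nabla P(z)\|\ge c$.

(ii) There is a decomposition $P=\sum_{m=0}^HP^{(m)}$ into $C^3$ functions with

$$P^{(m)}\le C2^m,\qquad \|\nabla^jP^{(m)}\|\le C2^ma_m^{-j}\quad(j=1,2,3).$$

Moreover, $P^{(m)}\ge2^m$ for $m<H$, and $P^{(H)}(0)\ge0$.

(iii) $\langle\nabla P^{(m)}(z),z\rangle\le C_H$ for a constant $C_H$ depending only on $H$.

**Proof.** (i) By induction, $0\le X_v\le Y_m$ and $0\le P_v\le w_m$. Also, each of the three summands of $X_v$ and of (5) is nondecreasing in every coordinate. The gradient norm of each sum is therefore at least that of any summand.

We show by induction that $\|\nabla P_v\|\ge c$ whenever $t_v\le4$ and $N_v\le4a_m$.

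- Suppose $N_v\ge a_m$. The vector $\nabla N_v$ has unit $\ell_{16/11}$ norm and fewer than $2^{m+1}$ nonzero entries. Its Euclidean norm is thus at least $2^{-3(m+1)/16}$, and the second summand of (5) suffices.
- Suppose $t_v\ge1$. Then the third summand suffices.
- Otherwise the first summand equals $X_v$ locally, and $-\frac32<t_v<1$. For a leaf, use $\vartheta'$. For an internal node, both children have $N\le2a_{m-1}$. If $t_{v_0}\le4$, apply induction to $v_0$. If $t_{v_0}>4\ge t_{v_1}$, then $e_{v_0}=1$ locally, and we apply induction to $v_1$. If both exceed $4$, then $\partial X_v/\partial z_v=\vartheta'(t_v)\ge c$.

This proves (i) when $N_{\rm root}\le4a_H$. Otherwise the $\tilde\psi$ term of $P$, which is also nondecreasing, has gradient norm at least $c$.

(ii) Write (5) as $P_v=o_vP_{v_0}+o_ve_{v_0}P_{v_1}+Q_v$, with $Q_v=P_v$ at leaves. Then $0\le Q_v\le C2^m$. Unrolling gives $P_{\rm root}=\sum_v\Omega_vQ_v$, where $\Omega_v$ is the product of the weights $o_u$ or $o_ue_{u_0}$ along the path from the root to $v$. Set

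$$P^{(m)}=2^m+\sum_{\text{height}(v)=m}\Omega_vQ_v,$$

and include the $\tilde\psi$ term in $P^{(H)}$.

At a fixed height, the functions $\Omega_vo_v$ have disjoint closed supports. Indeed, if two nodes separate at $u$, one product contains $o_{u_0}$, supported on $t_{u_0}\le2$. The other contains $e_{u_0}$, supported on $t_{u_0}\ge3$. Applying this to the parents, at most two terms $\Omega_vQ_v$ of $P^{(m)}$ are present near any point.

Hölder's inequality gives $\|\nabla^j(N_v^{16/5})\|\le CN_v^{16/5-j}$ for $j\le3$. Hence $\|\nabla^jN_v\|\le CN_v^{1-j}$ wherever $N_v>0$. All functions of $N_v$ used above are constant for $N_v\le a_m/2$. So each weight at height $m$ has $j$th derivative $O(a_m^{-j})$, while $Q_v$ has $j$th derivative $O(2^ma_m^{-j})$. The $\tilde\psi$ term obeys the latter bound with $m=H$.

The weights lie in $[0,1]$, so Leibniz's rule gives

$$\|\nabla^j\Omega_v\|\le C\Big(\sum_{m'\ge m}a_{m'}^{-1}\Big)^j\le Ca_m^{-j}.$$

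This proves (ii).

(iii) The $\tilde\psi$ term contributes a nonpositive amount. All other terms have bounded partial derivatives in $z_v$, which vanish when $|z_v|>6a_H$. ∎

**Embedding.** Let $\iota$ be an injection of the nodes into the coordinates of $\mathbb R^d$. For $R\ge a_H$, put

$$\varpi(x)=\frac{x}{\sqrt{1+\|x\|^2/R^2}},\qquad z(x)_v=\varpi(x)_{\iota(v)},\qquad \varrho(x)=\sqrt{R^2+\|x\|^2}-R.$$

The $j$th derivatives of $\varpi$ and $\varrho$ are $O(R^{1-j})$. So the bounds of Lemma 4(ii) also hold for $P^{(m)}\circ z$.

Let $Q$ be any combination of the $P^{(m)}$ with coefficients in $[0,1]$. Since $\nabla\varpi(x)x=\varpi(x)/(1+\|x\|^2/R^2)$, Lemma 4(iii) gives

$$\|\nabla(\varrho-Q\circ z)\|^2\ge\|\nabla\varrho\|^2+\|\nabla(Q\circ z)\|^2-2(H+1)C_H/R.$$

If $\|x\|\ge R$, the first term is at least $\frac12$. If $\|x\|\le R$, all singular values of $\nabla\varpi$ are at least $2^{-3/2}$. Thus, for each fixed $c_2\in(0,1]$ and all sufficiently large $R$,

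$$\|\nabla Q(z(x))\|\ge c_2\quad\Longrightarrow\quad\|\nabla(\varrho-Q\circ z)(x)\|\ge c_2/4.\tag{6}$$

**Noise.** A sample $\xi$ consists of independent $\mathrm{Bernoulli}(\pi)$ bits $\xi_v$, one for each leaf. Let $\vartheta_0$ be smooth, compactly supported, and equal to $\vartheta-\vartheta(0)$ on $[-\frac12,\frac12]$. The sample version of $P^{(0)}$ is

$$P^{(0)}+\sum_{\text{leaves }v}(\xi_v/\pi-1)\,\Omega_vo_v\,\vartheta_0(z_v).\tag{7}$$

The other levels are noiseless. The added sum has mean zero, and at most one of its terms is present near any point. After composition with $z(x)$, its derivatives of orders $0$ to $2$ therefore have $L^p$ norm at most $C\pi^{-1/q}$ and $L^r$ norm at most $C\pi^{-1/s}$.

**Lemma 5 (Information).** Suppose a query $(x,\xi)$ reveals the sample versions of all $P^{(m)}\circ z$ and their derivatives at $x$. Samples may be reused. Let $T\le2^H/(8\pi)$, and let $d$ be sufficiently large. For every randomized algorithm with $T$ queries, there is an $\iota$ for which its output satisfies $|z(\hat x)_{\rm root}|<\frac12$ with probability at least $3/4$.

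**Proof.** Order the nodes in post-order: left subtree, right subtree, then the node itself. While $|z_v|<\frac12$, the coordinate $z_v$ enters the $P^{(m)}$ and (7) only through $\vartheta(t_v)$ and $\vartheta_0(z_v)$. Two facts follow.

- If $v$ has a predecessor $v^-$, the coefficients of these terms contain the factor $e_{v^-}$. They vanish locally when $|z_{v^-}|<\frac12$.
- If $v$ is a leaf with $\xi_v=0$, these terms combine into $\Omega_vo_v\vartheta(0)$, which is locally independent of $z_v$.

Draw $\iota$ uniformly, and consider the following simulated oracle. On each query, let $v$ be the first unrevealed node. If $v$ is internal, or its bit in the queried sample is $1$, reveal $\iota(v)$. Then answer with all unrevealed coordinates frozen at zero.

By the two facts, the simulated answer is the true one provided $|z_u(x)|<\frac12$ for every node $u$ that was unrevealed before the query.

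In the simulation, the unrevealed positions remain uniform among the unused coordinates. At most $4R^2$ coordinates of $\varpi(x)$ have absolute value at least $\frac12$. So the proviso fails at some query or at the output with probability at most

$$\frac{(T+1)\,2^{H+1}\cdot4R^2}{d-2^{H+1}}\le\frac18.$$

When the first unrevealed node is a leaf, its bit in the queried sample is either known to be $0$ or is still unobserved. The expected number of revealed leaves is thus at most $\pi T\le2^H/8$. The root is revealed only after all $2^H$ leaves, so it is revealed with probability at most $1/8$. Averaging over $\iota$ completes the proof. ∎

### B.5 Lower Bounds for MAML

**Proof of Theorem 2(a).** Let $c_1$ be a sufficiently small universal constant, and set

$$\epsilon=\frac{c_1}{3}\Big(\frac{\Delta BS^s}{T}\Big)^{1/(s+2)},\qquad \lambda=\frac{2\epsilon}{c_1B},\qquad \pi=\Big(\frac{\epsilon}{c_1S}\Big)^s.$$

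Let $2^H$ and $2^\mu$ be the largest powers of two not exceeding $c_1\Delta/(\epsilon\lambda)$ and $\epsilon^{-4/5}$, respectively. Then $2^H/(8\pi)\ge3^{s+2}T/32\ge T$. Asymptotic notation below refers to $\epsilon\to0$ with the problem constants fixed. In particular $2^H\asymp\epsilon^{-2}$, so $1\le\mu<H$ for large $T$.

*The instance.* Choose a smooth odd function $\zeta$ with $\zeta'=1$ on $[0,1]$, $\zeta''<0$ on $(1,5)$, and $\zeta'=0$ on $[5,\infty)$. Write $\theta=\lambda(x,y)$ with $x\in\mathbb R^d$ and $y\in\mathbb R$. Define

$$f_0(\theta)=\epsilon\lambda\Big[\varrho(x)-\sum_{m\ge\mu}P^{(m)}(z(x))\Big]+\epsilon^{3/5}\sqrt{1+\lambda^2y^2},$$

$$f_1(\theta)=c_1\rho\lambda^3\sum_{m<\mu}a_m\,\zeta(y/a_m)\,P^{(m)}(z(x)).$$

Half of the tasks have loss $f_+$ and half have loss $f_-$, where

$$f_\pm=f_0\pm\big(G\lambda y/2+f_1\big).$$

Sample losses are obtained by substituting (7).

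*Smoothness.* Summing the geometric series from Lemma 4(ii) gives the following uniform bounds on derivatives with respect to $\theta$.

| | first | second | third |
|---|---|---|---|
| $f_0$ | $O(\epsilon^{3/5})$ | $O(\epsilon^{12/25})$ | $O(\epsilon^{3/25})$ |
| $f_1$ | $O(\epsilon^{6/5})$ | $O(\epsilon^{21/25})$ | $Cc_1\rho\sum_m2^{-3m/5}$ |

For $f_0$, the dominant terms are $\epsilon2^{H/5}$, $\epsilon\lambda^{-1}2^{-3\mu/5}$ and $\epsilon\lambda^{-2}2^{-7\mu/5}$. For $f_1$, the first two are $\lambda^22^\mu$ and $\lambda2^{\mu/5}$. Assumption 2 thus holds for small $c_1$ and large $T$.

*Noise.* The Hessian noise is at most $Cc_1\rho\lambda\pi^{-1/s}=2Cc_1\tilde\sigma_H\le\tilde\sigma_H$. The gradient noise is $O(\lambda^2\pi^{-1/q})=O(\epsilon^{2-s/q})$, which tends to zero because $s<2q$. So Assumption 3 holds.

*Gap.* Let $\mathbf e$ be the last coordinate vector, and let $\phi_\pm=\theta-\alpha\nabla f_\pm(\theta)$. Substitution gives

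$$F(\theta)=\frac12\sum_\pm\big[f_0(\phi_\pm)\pm f_1(\phi_\pm)\big]-\frac{\alpha G^2}{4}-\frac{\alpha G}{2}\langle\nabla f_1(\theta),\mathbf e\rangle.$$

Both $f_1$ and $\nabla f_1$ are uniformly $o(1)$. Everywhere, $f_0\ge-C\epsilon\lambda2^H\ge-Cc_1\Delta$. At $\theta=0$ we have $f_0(\phi_\pm)\le o(1)$, because $f_0(0)\le\epsilon^{3/5}$, $\nabla f_0=o(1)$ and $\|\phi_\pm\|=O(1)$. So Assumption 1 holds.

*The meta-gradient.* Expand

$$\nabla F=\frac12\sum_\pm\big(\mathrm{Id}-\alpha\nabla^2f_0\mp\alpha\nabla^2f_1\big)\Big(\nabla f_0(\phi_\pm)\pm\frac G2\mathbf e\pm\nabla f_1(\phi_\pm)\Big).$$

Of the terms containing $\frac G2\mathbf e$, only $-\frac{\alpha G}2\nabla^2f_1\,\mathbf e$ survives the sum. Also $\phi_\pm=\theta\mp\frac{\alpha G}2\mathbf e+O(\epsilon^{3/5})$. Since $\frac{12}{25}+\frac35=\frac{27}{25}$, the table gives, uniformly in $\theta$,

$$\nabla F(\theta)=\epsilon\,\nabla\Phi(x,y)+\epsilon^{3/5}g(\lambda y)\,\mathbf e+O(\epsilon^{27/25}),\tag{8}$$

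where

$$\Phi(x,y)=\varrho(x)-\sum_{m<\mu}\zeta'(y/a_m)P^{(m)}(z(x))-\sum_{m\ge\mu}P^{(m)}(z(x)),$$

$$g(t)=\frac12\sum_\pm\frac{t\pm\alpha G/2}{\sqrt{1+(t\pm\alpha G/2)^2}}.$$

The function $g$ is odd and increasing, with $g'(0)>0$. Every summand of $\partial_y\Phi$ is zero or has the sign of $y$. So the main terms in the last coordinate of (8) do not cancel.

*No small gradient before the root is found.* Suppose $|z(x)_{\rm root}|<\frac12$. Choose a universal $y_0\in(1,\frac32]$ so close to $1$ that $(1-\zeta'(y_0))\sup\|\nabla P^{(0)}\|$ is at most half the constant in Lemma 4(i). There are three cases.

- If $|y|\le y_0$, only the coefficient of $P^{(0)}$ in $\Phi$ can differ from $1$. Lemma 4(i) and (6) give $\|\nabla_x\Phi\|\ge c$.
- If $y_0\le|y|\le a_\mu$, some $m<\mu$ has $|y|/a_m\in[y_0,2y_0]\subset(1,5)$. Hence $|\partial_y\Phi|\ge c\,2^m/a_m\ge c$.
- If $|y|\ge a_\mu$, then $|\lambda y|=\Omega(\epsilon^{9/25})$. The second term of (8) has norm $\Omega(\epsilon^{24/25})$, which exceeds $\epsilon$ for large $T$.

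In every case $\|\nabla F(\theta)\|\ge c\epsilon$ for large $T$. Each call to a task can be simulated by one query of Lemma 5. That lemma now proves (a). ∎

**Proof of Theorem 2(b).** These exponents are known for single-level problems (Fradin et al., 2026; Jiang, 2026). We check that they persist under Assumptions 1–3.

All tasks will have the same loss $f$, with $\alpha\|\nabla^2f\|\le\frac14$ for large $T$. This implies $\|\nabla F\|\ge\frac9{16}\|\nabla f\|$ and $\inf f\le F\le f$.

*Case $s<q<2s$.* Let $\lambda=\epsilon^{1-q/s}$, and let $2^H$ be the largest power of two not exceeding $c_1\Delta/(\epsilon\lambda)$. Both tend to infinity as $\epsilon\to0$. Define

$$f(\lambda x)=\epsilon\lambda\,[\varrho(x)-P(z(x))],$$

with noise (7) and $\pi=C'\epsilon^q$.

The gap is at most $Cc_1\Delta\le\Delta$. The first three derivatives are $O(\epsilon2^{H/5})$, $O(\epsilon/\lambda)$ and $O(\epsilon/\lambda^2)$, all of which tend to zero. The two noise levels are at most $C\epsilon\pi^{-1/q}$ and $C(\epsilon/\lambda)\pi^{-1/s}$. They satisfy Assumption 3 once $C'$ is a large enough problem-dependent constant.

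Finally, $2^H/(8\pi)\asymp\epsilon^{-2-q/r}$. Take $\epsilon$ to be a small multiple of $T^{-1/(2+q/r)}$. Lemma 5, Lemma 4(i) and (6) then give the claim.

*Case $q\ge2s$.* Let $\xi\sim\mathrm{Bernoulli}(\pi)$ with $\pi=1/(4T)$, and let $\epsilon=\tilde\sigma_G\pi^{1/q}/4$. Consider the two one-dimensional instances

$$f^\pm(\theta;\xi)=\epsilon\big(3\sqrt{1+\theta^2}\pm2\theta\,\xi/\pi\big).$$

Both satisfy Assumptions 1–3 for large $T$. With probability at least $3/4$, every sample drawn is zero, and the two executions coincide. Since $|(f^+)'|+|(f^-)'|\ge4\epsilon$ everywhere, one of the two instances has $\mathbb E|F'(\hat\theta)|\ge c\epsilon\ge c'T^{-1/q}$. ∎
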